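\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\FD}{\textsf{FedDRO}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}

\title{\bf The Price of Unbiased Embedding Tracking\\ in Federated Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\FD{} (Khanduri et al., 2023) solves federated compositional problems by averaging the model once every $I$ steps and tracking a low-dimensional inner function at every step. Its main theorem asserts that constant batches give an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-2})$ samples and $\mathcal O(\epsilon^{-3/2})$ rounds of model averaging. We show that this theorem is false and that no retuning can restore it. We prove that $I$ local updates force $\Omega(\sqrt I\,\epsilon^{-2})$ samples. The bound holds for every schedule of step-sizes up to the inverse smoothness and every shift-equivariant estimator built from the sampled inner values, linear or not. Thus, with a constant batch size and number of clients, $\mathcal O(\epsilon^{-2})$ samples require $\Omega(\epsilon^{-2})$ rounds, and $\mathcal O(\epsilon^{-3/2})$ rounds require $\Omega(\epsilon^{-5/2})$ samples. A retuned \FD{} matches our error bound up to an absolute constant. The obstruction is the noise injected when the estimator follows the clients' jump to the averaged model. Removing the variance-reduction term from the estimator makes it biased, and recovers the rate originally claimed.
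\end{abstract}

\section{Introduction}
In compositional optimization (CO), the objective contains a term $f(g(x))$ whose inner function $g(x)=\E_\zeta[g(x;\zeta)]$ is available only through samples. A gradient step needs an estimate of $g(x)$. Small-batch methods therefore maintain a running estimate, which we call a \emph{tracker}. The oldest tracker is a moving average \cite{scgd}, which lags behind the iterate. A widely used alternative removes the lag by evaluating each sample at two consecutive iterates \cite{scsc}.

Khanduri et al.\ \cite{feddro} brought the second tracker to federated learning (FL). They observed that in distributionally robust optimization (DRO) the embedding $g(x)$ is often a scalar, so clients can share it at every step while exchanging the model rarely. Their algorithm, \FD, is stated to match the sample and communication complexities of FedAvg \cite{yu} with a batch size independent of the accuracy. Two effects work against this design.

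\noindent\textbf{[E1]} Averaging undoes $I$ steps of client drift in a single step. A tracker without lag must measure this jump from one batch.

\noindent\textbf{[E2]} A tracker can forget the resulting error faster, but only by averaging fewer samples.

\noindent This raises the following question.
\begin{mdframed}\centering\em
How many model exchanges can be saved by tracking the embedding without lag?
\end{mdframed}
At the optimal sample complexity, the saving is at most a constant factor. Let $n$ be the total batch size across clients and $T$ the number of steps. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a \textbf{counterexample} to the main theorem of \cite{feddro}. With the parameters prescribed there, the expected squared gradient norm can be $\Omega(I/\sqrt{nT})$, against the asserted $\mathcal O(1/\sqrt{nT})$.
\item We prove a \textbf{lower bound} of $\Omega(I^{1/4}/\sqrt{nT})$ for all shift-equivariant trackers, allowing time-varying step-sizes. The argument is information-theoretic, so the tracker may be nonlinear and may store its entire history. The hard instance has five variables and a scalar embedding.
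\item We prove a \textbf{matching upper bound} for \FD, with the momentum parameter enlarged by a factor of order $\sqrt I$. This determines the trade-off between samples, rounds and batch size for the whole class.
\item We obtain a \textbf{polynomial separation}. In the same algorithm, the plain moving average attains the complexities that no equivariant tracker can attain.
\end{itemize}

\paragraph{Notations.} We write $[K]=\{1,\dots,K\}$, and a bar denotes an average over clients. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\Var(X)=\E\|X-\E X\|^2$. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. We write $I\mid t$ if $I$ divides $t$.

\section{Problem}
As in \cite{feddro}, $K$ clients minimize
\begin{equation}\label{eq:prob}
\Phi(x)=h(x)+f(g(x)),\qquad h=\frac1K\sum_{k=1}^K h_k,\qquad g=\frac1K\sum_{k=1}^K g_k
\end{equation}
over $x\in\R^d$. The function $f:\R^{d_g}\to\R$ is known. Client $k$ samples $h_k(x)=\E[h_k(x;\xi)]$ and $g_k(x)=\E[g_k(x;\zeta)]$ from its own distributions.

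\paragraph{Related work.} Table~\ref{tab} compares our results with those of \cite{feddro}, and Appendix~\ref{app:rel} discusses the literature further. Two lines of work are closest.
\begin{itemize}[leftmargin=*]
\item[--] Lower bounds for Local SGD \cite{scaffold,wood1,wood2,glasgow,patel} quantify gradient noise and client drift. They involve no tracker, and their leading statistical term does not grow with $I$ at a fixed sample budget. Ours does.
\item[--] Dahan et al.\ \cite{dahan} note that a recursive \emph{gradient} estimator needs a correction at synchronization, and they compute this correction with a minibatch. We determine the unavoidable cost of synchronization for embedding trackers that have no such extra batch.
\end{itemize}

\begin{table}[t]\centering\small
\caption{Guarantees for Algorithm~\ref{alg}. The last two columns take $n=\mathcal O(1)$.}\label{tab}
\begin{tabular}{lccc}\toprule
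Tracker & Statistical term & Rounds with & Samples with\\
&&$\mathcal O(\epsilon^{-2})$ samples&$\mathcal O(\epsilon^{-3/2})$ rounds\\\midrule
\FD, as claimed in \cite{feddro}&$\mathcal O(1/\sqrt{nT})$&$\mathcal O(\epsilon^{-3/2})$&$\mathcal O(\epsilon^{-2})$\\
Best equivariant (Section~\ref{sec:main})&$\Theta(I^{1/4}/\sqrt{nT})$&$\Theta(\epsilon^{-2})$&$\Theta(\epsilon^{-5/2})$\\
Moving average (Theorem~\ref{thm:ma})&$\mathcal O(1/\sqrt{nT})$&$\mathcal O(\epsilon^{-3/2})$&$\mathcal O(\epsilon^{-2})$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We use the three assumptions of \cite{feddro} with all constants set to one. Each is required for all clients and all points.

\begin{assump}[Lipschitzness]\label{a1}
The maps $f,\nabla f,\nabla h_k,\nabla g_k$ are $1$-Lipschitz, and $\E\|g_k(x;\zeta)-g_k(x';\zeta)\|^2\le\|x-x'\|^2$.
\end{assump}
\begin{assump}[Noise]\label{a2}
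The samples $\nabla h_k(x;\xi)$, $g_k(x;\zeta)$ and $\nabla g_k(x;\zeta)$ are unbiased, and each has variance at most $1$.
\end{assump}
\begin{assump}[Heterogeneity]\label{a3}
$\|\nabla h_k(x)-\nabla h(x)\|\le1$ and $\|\nabla g_k(x)-\nabla g(x)\|\le1$.
\end{assump}

Assumption~\ref{a1} implies that $g_k$ is $1$-Lipschitz and $\nabla\Phi$ is $3$-Lipschitz.

\begin{defn}[Problem class]
The class $\mathcal P_K$ consists of the problems \eqref{eq:prob} satisfying Assumptions~\ref{a1}--\ref{a3}, with initial values $x^0,y^{-1}$ such that $\Phi(x^0)-\inf\Phi\le1$ and $\|y^{-1}-g(x^0)\|\le1$.
\end{defn}

\begin{defn}[Error and cost]
A run has $R$ rounds of $I$ steps each and batch size $b$ per client. We put $T=RI$ and $n=bK$, and call $N=nT$ its number of samples. Its error is
\[
\Err=\frac1T\sum_{t=1}^T\E\|\nabla\Phi(\bar x^t)\|^2 .
\]
The output, a uniformly chosen iterate, is \emph{$\epsilon$-stationary} if $\Err\le\epsilon$.
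\end{defn}

\section{Federated CO algorithms with a shared embedding}
We first describe the algorithms under study. We then show that the published guarantee fails for the tracker of \FD{} and that its rate is attained by the moving average.

\subsection{Candidate trackers}
Algorithm~\ref{alg} is \cite[Algorithm 2]{feddro} with the tracker left unspecified. A tracker is a sequence of measurable maps $\Psi^t$, which may also use an independent random seed.

\begin{algorithm}[t]
\caption{Local compositional SGD with tracker $\Psi$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} deterministic step-sizes $\eta_0,\dots,\eta_{T-1}$, and $I$, $b$. Set $x_k^{-1}=x_k^0=x^0$.
\For{$t=0,\dots,T-1$}
\State Each client $k$ draws independent samples $\xi^t_{k,l},\zeta^t_{k,l}$ for $l\in[b]$.
\State Form the $n$ pairs $Z^t=\big(g_k(x_k^{t-1};\zeta^t_{k,l}),\,g_k(x_k^t;\zeta^t_{k,l})\big)_{k,l}$.
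\State Share $y^t=\Psi^t(y^{-1},Z^0,\dots,Z^t)$ with all clients.
\State $G_k^t=\frac1b\sum_l\big[\nabla h_k(x_k^t;\xi^t_{k,l})+\nabla g_k(x_k^t;\zeta^t_{k,l})\nabla f(y^t)\big]$, and $x_k^{t+1}=x_k^t-\eta_tG_k^t$.
\State If $I\mid t+1$, replace every $x_k^{t+1}$ by $\bar x^{t+1}$.
\EndFor
\State \textbf{Return:} $\bar x^t$ with $t$ uniform on $[T]$.
\end{algorithmic}
\end{algorithm}

Let $(\hat g^t_-,\hat g^t_+)$ be the average of the pairs in $Z^t$. The two standard trackers are
\begin{align}
y^t&=(1-\beta_t)(y^{t-1}-\hat g^t_-)+\hat g^t_+ &&\text{(\FD)},\label{eq:fd}\\
y^t&=(1-\beta_t)y^{t-1}+\beta_t\hat g^t_+ &&\text{(moving average)}.\label{eq:ma}
\end{align}
Equation \eqref{eq:fd} is the client average of \cite[Eq.~(8)]{feddro}. It differs from \eqref{eq:ma} by the variance-reduction term $(1-\beta_t)(\hat g^t_+-\hat g^t_-)$, which gives it the following property.

\begin{defn}[Equivariant tracker]
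A tracker is \emph{(shift-)equivariant} if the following holds for all inputs and all $a_{-1},\dots,a_t\in\R^{d_g}$. Adding $a_{-1}$ to $y^{-1}$, and $(a_{j-1},a_j)$ to every pair in $Z^j$ for each $j\le t$, adds $a_t$ to the value of $\Psi^t$.
\end{defn}

In words, the tracker's error does not depend on how the true embedding moves. A linear tracker is equivariant whenever it is unbiased for every sequence of true values. The class contains \eqref{eq:fd} for all $(\beta_t)$, and hence the minibatch estimator and the SARAH estimator \cite{sarah} with restarts. It also contains nonlinear rules that clip the residual $y^{t-1}-\hat g^t_-$ or choose $\beta_t$ from past residuals. It does not contain \eqref{eq:ma} when $\beta_t<1$.

\subsection{The cost of the averaging step}
With our normalization, \cite[Theorem 5.1 and Corollary 1]{feddro} prescribe $\eta_t=\sqrt{n/T}$ and $\beta_t=4\eta_t$. They assert that $\Err=\mathcal O(1/\sqrt{nT})$ for large $T$ whenever $I\le T^{1/4}/n^{3/4}$.

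\begin{theorem}[\FD: a counterexample]\label{thm:ce}
Let $K$ be even, $T\ge64n$ and $2\le I\le\sqrt{T/n}$. There is a problem in $\mathcal P_K$ on which \FD{} with $\eta_t=\sqrt{n/T}$ and $\beta_t=4\eta_t$ has $\Err\gtrsim I/\sqrt{nT}$.
\end{theorem}

For $K=2$, $b=1$ and $T=8I^4$, the error is $\Omega(T^{-1/4})$, while the asserted bound is $\mathcal O(T^{-1/2})$. The gap in the published proof is step (g) of \cite[Lemma F.4]{feddro}. That step uses $x_k^{t+1}-x_k^t=-\eta_tG_k^t$, which fails when $I\mid t+1$. The displacement at such a step can be of order $\eta I$. Its square then exceeds the sum of all other squared displacements in the round by a factor of order $I$.

The moving average never measures this displacement.

\begin{theorem}[Moving average: convergence]\label{thm:ma}
There are absolute constants $c_0,C_1>0$ such that Algorithm~\ref{alg} with tracker \eqref{eq:ma}, $\eta_t=\eta\le c_0/I$ and $\beta_t=C_1\eta$ satisfies, on $\mathcal P_K$,
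\[
\Err\lesssim\frac1{\eta T}+\frac\eta n+\eta^2(I-1)^2 .
\]
The choice $\eta=c_0\min\{\sqrt{n/T},R^{-1/3}/I\}$ gives $\Err\lesssim(nT)^{-1/2}+R^{-2/3}$.
\end{theorem}

We next show that no equivariant tracker attains this rate.

\section{Main result: The optimal rate of equivariant tracking}\label{sec:main}
Define
\[
\rho(R,I,n)=\underbrace{\frac{I^{1/4}}{\sqrt{nT}}}_{\text{Tracking}}+\underbrace{\min\Big\{\frac1{\sqrt{nR}},\frac1{R^{2/3}}\Big\}}_{\text{Noise or drift}}+\underbrace{\frac1R}_{\text{Initialization}},\qquad T=RI.
\]
The first term is the new one. The other two are familiar from FedAvg, and we include them so that the bounds match in all regimes.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $K$ be even, let $b,R,I\ge1$, and let $\eta_0,\dots,\eta_{T-1}\in[0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is a problem in $\mathcal P_K$, with $d=5$ and $d_g=1$, on which Algorithm~\ref{alg} has $\Err\gtrsim\rho(R,I,n)$ for every equivariant tracker.
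\item For tracker \eqref{eq:fd} with any deterministic $\beta_t\in[0,1]$, the same bound holds on such a problem that has bounded noise and whose sample functions all have $1$-Lipschitz gradients.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:ub}
There is an absolute constant $c_0>0$ such that \FD{} with $\eta_t=\eta\le c_0/I$ and $\beta_t=\eta\sqrt I$ satisfies, on $\mathcal P_K$,
\begin{equation}\label{eq:ub}
\Err\lesssim\frac1{\eta T}+\frac{\eta\sqrt I}{n}+\eta^2(I-1)^2 .
\end{equation}
Consequently, for even $K$, the best worst-case error of Algorithm~\ref{alg} over equivariant trackers and step-sizes in $[0,1]$, with $R$ rounds and at most $I$ local updates per round, is $\Theta(\rho(R,I,n))$.
\end{theorem}

The exponent has a simple informal explanation. Jumps add variance $\eta^2I/n$ per step on average, and the tracker retains it for $1/\beta$ steps. Sampling contributes variance $\beta/n$. These are effects [E1] and [E2], and their sum is at least $\eta\sqrt I/n$. The proof shows that neither nonlinear estimation nor uneven step-sizes improve on this balance.

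\begin{cor}[Sample and communication complexities]
In the setting of Theorem~\ref{thm:lb}, suppose that an equivariant tracker gives $\Err\le\epsilon$ on all of $\mathcal P_K$. Then
\[
N\gtrsim\sqrt I\,\epsilon^{-2},\qquad\text{or equivalently,}\qquad n\,N\,R\gtrsim\epsilon^{-4}.
\]
In particular:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $N=\mathcal O(\epsilon^{-2})$ forces $I=\mathcal O(1)$ and $R=\Omega(\epsilon^{-2}/n)$.
\item $R=\mathcal O(\epsilon^{-3/2})$ forces $N=\Omega(\epsilon^{-5/2}/n)$.
\item Both complexities together force an accuracy-dependent batch, $bK=\Omega(\epsilon^{-1/2})$.
\end{enumerate}
Conversely, for an absolute constant $C$, \FD{} can be tuned to give $\Err\le\epsilon$ whenever $N\ge C\sqrt I\epsilon^{-2}$ and $R\ge C\epsilon^{-3/2}$.
\end{cor}
\begin{proof}
The tracking term equals $I^{1/4}/\sqrt N$, and $N^2/I=nNR$. The converse follows from \eqref{eq:tuned} in Appendix~\ref{app:ub}.
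\end{proof}

\section{Conclusion and limitations}
Equivariant tracking of a shared embedding multiplies the sample complexity of local compositional SGD by $\sqrt I$. This factor is both necessary and attainable, and a biased moving average avoids it.

Our lower bound concerns Algorithm~\ref{alg} with a fixed batch size, deterministic step-sizes and the uniform output rule of \cite{feddro}. It does not cover server step-sizes, control variates, or trackers that use gradients or iterates. The hard instance satisfies the general assumptions of \cite{feddro}, but it is not a KL or $\chi^2$ DRO objective. Better rates may hold for those particular outer functions.

\appendix
\section*{Appendix}
\section{Related work}\label{app:rel}
\paragraph{Centralized CO.} Tracker \eqref{eq:ma} is due to \cite{scgd}. Tracker \eqref{eq:fd} comes from \cite{scsc} and is the function-value analogue of STORM \cite{storm}. Moving averages are known to give $\mathcal O(\epsilon^{-2})$ samples on one machine \cite{nasa,alset}. Our proof of Theorem~\ref{thm:ma} adapts the smoothness argument of \cite{alset}, and we include it to establish the separation within a single algorithm.

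\paragraph{Distributed CO.} Guo and Yang \cite{guo} obtain $\mathcal O(\epsilon^{-3/2})$ rounds, in our convention, for KL-regularized group DRO. Bounds of $\mathcal O(\epsilon^{-1})$ rounds have been reported using corrected local directions under stronger assumptions \cite{fedmsa}, and using server step-sizes \cite{ds}. These methods are not instances of Algorithm~\ref{alg}, so our results do not conflict with their bounds.

\paragraph{Lower bounds.} The $\Omega(\epsilon^{-2})$ sample bound of \cite{arjevani} applies to all algorithms but has no dependence on $I$. We borrow three devices from lower bounds for Local SGD: one coordinate per error term, opposite perturbations on two groups of clients \cite{scaffold,wood2}, and a kink in the gradient that turns noise into bias \cite{wood1,glasgow}. Lemma~\ref{lem:track} uses Le Cam's two-point method; see \cite{tsybakov}. The new ingredients are a noise field that makes averaging jumps costly to measure, and the resulting bound for every equivariant tracker.

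\section{The hard instance and useful lemmas}\label{app:inst}
The \emph{mass} of a set of steps is the sum of their step-sizes. Round $s$ consists of the steps $sI,\dots,sI+I-1$. Put
\[
\tau_t=\sum_{j<t}\eta_j,\qquad D_t=\tau_t-\tau_{I\lfloor t/I\rfloor}.
\]
Thus $D_t$ is the mass spent since the last averaging.

Let $s_k=1$ for half of the clients and $s_k=-1$ for the others. Write $x=(p,q,z,u,w)$ and take $x^0=0$, $y^{-1}=0$. Fix $\kappa=1/20$ and $\delta\in(0,1/10]$, and define
\begin{align*}
h_k(x;\xi)&=P_k(p)+\frac{q^2}8+s_k\psi(q)+\frac{z^2}4+\xi z+\frac{s_ku}2+\frac{w^2}8,\\
g_k(x;\zeta)&=w+\kappa\big(\zeta_1\cos\varphi(u)+\zeta_2\sin\varphi(u)\big).
\end{align*}
Here $\xi$ is a uniform sign and $\zeta$ is a standard Gaussian vector in $\R^2$. The functions $f,\psi,P_k$ vanish at zero and have derivatives
\begin{gather*}
f'(y)=\tfrac18\min\{|y|,1\},\qquad \psi'(q)=\tfrac18+\tfrac1{16}\max\{-1,\min\{q,1\}\},\\
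P_k'(p)=-\delta\chi(p)+2\delta s_k\sin\big(p/(4\delta)\big).
\end{gather*}
The function $\chi$ equals $1$ up to $1/(2\delta)$, decreases linearly to $0$ over an interval of length $2\delta$, and then stays $0$.

To define $\varphi$, let $U=\{\pm D_t/2:0\le t\le T\}$. Between consecutive points $a<a'$ of $U$, put
\[
\varphi(u)=u-\frac{a'-a}{2\pi}\sin\frac{2\pi(u-a)}{a'-a},
\]
and extend $\varphi$ continuously by constants outside the range of $U$. If $U=\{0\}$, put $\varphi=0$. Then $\varphi$ is continuously differentiable with $0\le\varphi'\le2$. On $U$ we have $\varphi(u)=u$ and $\varphi'(u)=0$.

\begin{lem}[Admissibility]
This problem belongs to $\mathcal P_K$.
\end{lem}
\begin{proof}
The function $h_k$ is separable, and each summand has a $1$-Lipschitz derivative. Both $f$ and $f'$ are $\frac18$-Lipschitz, and $g_k(x)=w$. Moreover,
\[
\E|g_k(x;\zeta)-g_k(x';\zeta)|^2\le(w-w')^2+4\kappa^2(u-u')^2 .
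\]
The three variances in Assumption~\ref{a2} are at most $1$, $\kappa^2$ and $4\kappa^2$. We have $\nabla g_k=\nabla g$ and $\|\nabla h_k-\nabla h\|^2\le4\delta^2+(3/16)^2+1/4\le1$. Finally,
\[
\Phi(x)=-\delta\int_0^p\chi+\frac{q^2}8+\frac{z^2}4+\frac{w^2}8+f(w).
\]
Since $|f(w)|\le w^2/16$, we get $\Phi(0)-\inf\Phi=\frac12+\delta^2\le1$.
\end{proof}

All clients use the same $y^t$, so they have the same last coordinate $w^t$. Define the tracking error $e^t=y^t-w^t$. Since $\varphi'$ vanishes on $U$, induction gives
\begin{equation}\label{eq:u}
u_k^t=-s_kD_t/2
\end{equation}
for every tracker. In particular, $u_k$ jumps by $D_{t-1}/2$ between times $t-1$ and $t$ when $t>0$ and $I\mid t$.

For an interval $W$ of steps, define
\[
\mathsf N(W)=\frac1n\sum_{j\in W}\eta_j^2,\qquad
\mathsf D(W)=\sum_{j\in W}\eta_j\min\{D_j,1\},\qquad
\mathsf T(W)=\sum_{j\in W}\eta_j\E\min\{|e^j|,1\},
\]
and put $\mathcal E(W)=\mathsf N(W)+\mathsf D(W)^2+\mathsf T(W)^2$.

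\begin{lem}[Persistence of errors]\label{lem:persist}
If $W=[t',t'')$, $t''\le t$ and $\tau_t-\tau_{t'}\le4$, then $\E\|\nabla\Phi(\bar x^t)\|^2\gtrsim\mathcal E(W)$.
\end{lem}
\begin{proof}
We use $1-\eta/2\ge\exp(-\eta)$ for $\eta\in[0,1]$. It shows that every product of contraction factors below, over steps in $[t',t)$, is at least $\exp(-4)$.

\emph{Gradient noise.} We have $\bar z^{j+1}=(1-\eta_j/2)\bar z^j-\eta_j\hat\xi^j$, where the $\hat\xi^j$ are independent and centered with variance $1/n$. Hence $\E(\bar z^t)^2\gtrsim\mathsf N(W)$. Also $\partial_z\Phi=z/2$.

\emph{Client drift.} Since $|\psi'|\le1/4$, every $q_k^j$ stays in $[-1,1]$. Write $q_k^j=\bar q^j-s_k\tilde q^j$. Then
\[
\bar q^{j+1}=\Big(1-\frac{\eta_j}4\Big)\bar q^j+\frac{\eta_j}{16}\tilde q^j,\qquad
\tilde q^{j+1}=\Big(1-\frac{\eta_j}4\Big)\tilde q^j+\eta_j\Big(\frac18+\frac{\bar q^j}{16}\Big),
\]
except that averaging resets $\tilde q$ to zero. Both sequences are nonnegative. The second recursion gives $\tilde q^j\ge\frac12(1-\exp(-D_j/4))\ge\frac1{10}\min\{D_j,1\}$. The first then gives $\bar q^t\gtrsim\mathsf D(W)$. Also $\partial_q\Phi=q/4$.

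\emph{Tracking error.} The sequence $v^j=-w^j$ is nonnegative and satisfies
\[
v^{j+1}=\Big(1-\frac{\eta_j}4\Big)v^j+\frac{\eta_j}8\min\{|e^j-v^j|,1\}
\ge\Big(1-\frac{3\eta_j}8\Big)v^j+\frac{\eta_j}8\min\{|e^j|,1\}.
\]
Hence $\E v^t\gtrsim\mathsf T(W)$. Since $|\partial_w\Phi|\ge|w|/8$, Jensen's inequality completes the proof.
\end{proof}

\begin{lem}[Progress per round]\label{lem:slow}
During any initial part of a round of mass $\gamma$, including the whole round, $\bar p$ increases by at most $26\delta\min\{\gamma,1\}$.
\end{lem}
\begin{proof}
The bound $|P_k'|\le3\delta$ limits each client's increase to $3\delta\gamma$. Next, $P_k'$ takes both signs, and so has a zero, in every closed interval of length $8\pi\delta$. Each map $p\mapsto p-\eta_jP_k'(p)$ is nondecreasing and fixes these zeros. A client therefore cannot cross a zero during its local steps, and its increase is at most $8\pi\delta\le26\delta$.
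\end{proof}

\section{Proof of Theorem~\ref{thm:ce}}
Use the instance of Appendix~\ref{app:inst} with $\delta=1/10$. The hypotheses give $\beta=4\eta\le1/2$ and $\eta I\le1$. By \eqref{eq:fd} and \eqref{eq:u},
\[
e^j=(1-\beta)e^{j-1}+\nu^j,\qquad e^{-1}=0,
\]
where the $\nu^j$ are independent centered Gaussians. If $j$ is a positive multiple of $I$, then with $\theta=\eta(I-1)/2$,
\[
\Var(\nu^j)=\frac{\kappa^2}n\big[\beta^2+2(1-\beta)(1-\cos\theta)\big]\gtrsim\frac{\eta^2I^2}n .
\]
For $j\ge1/\eta$, the interval $(j-1/\eta,j]$ contains at least $1/(2\eta I)$ such indices. Each contributes to $\Var(e^j)$ with weight at least $(1-4\eta)^{2/\eta}\ge\exp(-16)$. Thus $\Var(e^j)\gtrsim\eta I/n$. Since $e^j$ is Gaussian and $\eta I/n\le1$, it follows that $\E\min\{|e^j|,1\}\gtrsim\sqrt{\eta I/n}$.

For $t\ge3/\eta$, apply Lemma~\ref{lem:persist} to the $\lceil1/\eta\rceil$ steps preceding $t$. This gives $\E\|\nabla\Phi(\bar x^t)\|^2\gtrsim\eta I/n=I/\sqrt{nT}$. Since $3/\eta\le T/2$, the bound holds for at least half of the indices $t\in[T]$.\qed

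\section{Proof of Theorem~\ref{thm:lb}}
We first bound the tracking error at one step, then the error over an interval of unit mass, and finally the error of the whole run.

\begin{lem}[Error of an equivariant tracker]\label{lem:track}
Let $I\mid t'$, $t'\le j<T$, $\tau_j-\tau_{t'}\le2$ and $\ell\ge\max\{j-t',1\}$. Put
\[
Q=\sum_{t'<i\le j,\ I\mid i}D_{i-1}^2 .
\]
Every equivariant tracker satisfies $\E\min\{|e^j|,1\}\gtrsim\sqrt{\min\{Q,1/\ell\}/n}$.
\end{lem}
\begin{proof}
We may assume $Q>0$ and fix the tracker's seed. Let $X^i$ be obtained from $Z^i$ by subtracting $(w^{i-1},w^i)$ from each pair. Equivariance is a pointwise identity, so
\[
e^j=\Psi^j(0,X^0,\dots,X^j).
\]
By \eqref{eq:u}, the pairs in $X^0,\dots,X^j$ are independent centered Gaussian vectors. For a pair in $X^i$, the sum and the difference of its entries are independent. Their variances are $2\kappa^2(1+\cos\theta_i)$ and $2\kappa^2(1-\cos\theta_i)$, where $\theta_i=|u_k^i-u_k^{i-1}|$ does not depend on $k$. For $t'<i\le j$ we have $\theta_i\le1$, so $1+\cos\theta_i\ge1$ and $1-\cos\theta_i\ge\theta_i^2/4$.

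We now construct a shift that changes only at the jumps. Let $\lambda>0$ and put $a_i=0$ for $i\le t'$. For $t'<i\le j$, put
\[
a_i-a_{i-1}=\begin{cases}\lambda D_{i-1}^2/Q,& I\mid i,\\0,&\text{otherwise.}\end{cases}
\]
Then $0\le a_i\le a_j=\lambda$. Add $(a_{i-1},a_i)$ to each pair in $X^i$. The Kullback--Leibler divergence between the shifted and unshifted data is
\[
n\sum_{t'<i\le j}\left[\frac{(a_i+a_{i-1})^2}{4\kappa^2(1+\cos\theta_i)}+\frac{(a_i-a_{i-1})^2}{4\kappa^2(1-\cos\theta_i)}\right]
\le\frac{n\lambda^2}{\kappa^2}\Big(\ell+\frac4Q\Big).
\]
Here we used $\theta_i=D_{i-1}/2$ when $I\mid i$. If $\theta_i=0$, the difference is not shifted and its term is zero.

Choose $\lambda^2=\kappa^2/(2n(\ell+4/Q))$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. On the shifted data, $\Psi^j$ returns $e^j+\lambda$. Therefore
\[
\mathbb P(|e^j|<\lambda/2)\le\mathbb P(|e^j+\lambda|<\lambda/2)+\tfrac12\le\mathbb P(|e^j|\ge\lambda/2)+\tfrac12 .
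\]
So $|e^j|\ge\lambda/2$ with probability at least $1/4$. Since $\lambda\le1$, we obtain $\E\min\{|e^j|,1\}\ge\lambda/8$, which proves the claim.
\end{proof}

\begin{lem}[Error over unit mass]\label{lem:window}
Let $W$ be an interval of steps with mass in $[1,2]$. Suppose that $W$ is a union of $m$ rounds, or that $W$ lies within one round and $m=1$. Then
\[
\mathcal E(W)\gtrsim A(m):=\frac1m\Big(\frac1{n\sqrt I}+\frac1{n+m}\Big).
\]
\end{lem}
\begin{proof}
If $\sum_W\eta_j^2\ge1/(64m)$, then $\mathsf N(W)\gtrsim1/(nm)\ge A(m)/2$. So assume
\begin{equation}\label{eq:small}
\sum_{j\in W}\eta_j^2<\frac1{64m}.
\end{equation}
By Cauchy--Schwarz, any set of at most $m$ steps in $W$ then has mass at most $1/8$.

Let $\gamma_1,\dots,\gamma_m$ be the masses of the intersections of $W$ with its rounds. The steps of $W$ that precede $j$ in the same round have mass at most $\min\{D_j,2\}\le2\min\{D_j,1\}$. Expanding the squares gives
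\[
\frac1m\le\sum_s\gamma_s^2\le\sum_{j\in W}\eta_j^2+4\mathsf D(W).
\]
By \eqref{eq:small}, $\mathsf D(W)^2\gtrsim1/m^2$. This covers the second term of $A(m)$, and also the first if $m\le\sqrt I$.

Suppose now that $m>\sqrt I$, so $W$ is a union of rounds. Put $r=\lceil m/\sqrt I\rceil\le2m/\sqrt I$. Split $W$ into $\lceil m/r\rceil\le\min\{m,2\sqrt I\}$ groups of at most $r$ consecutive rounds. For a step $j$ in a group that starts at $t'$, put
\[
Q_j=\sum_{t'<i\le j,\ I\mid i}D_{i-1}^2,\qquad S_j=D_j+\sum_{t'<i\le j,\ I\mid i}D_{i-1}.
\]
The sum defining $S_j$ has at most $r$ terms, so $\sqrt{Q_j}+D_j\ge S_j/\sqrt r$. Lemma~\ref{lem:track} with $\ell=rI$ yields
\begin{equation}\label{eq:point}
\E\min\{|e^j|,1\}+\min\{D_j,1\}
\gtrsim\frac{\min\{\sqrt{Q_j}+D_j,(rI)^{-1/2}\}}{\sqrt n}
\ge\frac{\min\{S_j,I^{-1/2}\}}{\sqrt{nr}}.
\end{equation}

Call a step \emph{interior} if it is not the last step of its round. Then $S_j$ is the mass of the interior steps that precede $j$ in its group. The interior steps of $W$ have mass at least $7/8$. Within one group, the interior steps with $S_j<1/(4\sqrt I)$ have mass at most $1/(4\sqrt I)$ once the last of them is removed. At most $m$ steps are removed over all groups. The total mass of interior steps with $S_j<1/(4\sqrt I)$ is therefore at most $1/2+1/8$.

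It follows that the steps with $S_j\ge1/(4\sqrt I)$ have mass at least $1/4$. Multiplying \eqref{eq:point} by $\eta_j$ and summing gives
\[
\mathsf T(W)+\mathsf D(W)\gtrsim(nrI)^{-1/2}\gtrsim(nm\sqrt I)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(i)]
Scan the rounds in order, and close a \emph{block} as soon as its mass reaches $1$. This gives $J\ge0$ blocks of $m_1,\dots,m_J$ rounds, followed by a remainder of mass less than $1$. Choose $\delta^2=1/(104(J+1))$.

In each block, the rounds other than the last have total mass less than $1$. Lemma~\ref{lem:slow} therefore gives $\bar p^t\le26\delta(2J+1)\le1/(2\delta)$ for all $t$. Hence $\partial_p\Phi(\bar x^t)=-\delta$ throughout, and
\begin{equation}\label{eq:J}
\Err\gtrsim1/(J+1).
\end{equation}
If $J\le1+\log_2R$, then $\Err\gtrsim R^{-1/2}\ge\rho/3$ and we are done. So assume that $J':=J-1>\log_2R$.

\textbf{Claim:} if step $t$ lies in block $i+1$, where $1\le i\le J'$, then $\E\|\nabla\Phi(\bar x^t)\|^2\gtrsim A(m_i)$.

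Let $t_1$ be the first step of block $i+1$. We choose an interval $W$ as follows.
\begin{itemize}[leftmargin=*]
\item If $\tau_t-\tau_{t_1}>2$, then $D_t>1$. Take the shortest interval $[t',t)$ of mass at least $1$. It lies within one round.
\item Otherwise, if the last round of block $i$ has mass at least $1$, take its shortest final segment of mass at least $1$.
\item In the remaining case, take all of block $i$.
\end{itemize}
In each case $W$ has mass in $[1,2]$ and satisfies the hypotheses of Lemmas~\ref{lem:persist} and~\ref{lem:window}. Since $A$ is decreasing, the claim follows.

Block $i+1$ has $Im_{i+1}$ steps, so
\[
\Err\gtrsim\frac1R\sum_{i=1}^{J'}\frac{m_{i+1}}{m_i}\Big(\frac1{n\sqrt I}+\frac1{n+m_i}\Big).
\]
The ratios $m_{i+1}/m_i$ have geometric mean at least $R^{-1/J'}\ge1/2$. The numbers $n+m_i$ have geometric mean at most $n+R/J'$. Apply the AM--GM inequality to each of the two sums and add \eqref{eq:J}. This gives
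\[
\Err\gtrsim\frac1{J'}+\frac{J'}{Rn\sqrt I}+\min\Big\{\frac{J'}{Rn},\frac{J'^2}{R^2}\Big\}.
\]
The first term is at least $1/R$. The first and second together are at least $(Rn\sqrt I)^{-1/2}=I^{1/4}/\sqrt{nT}$. The first and third together are at least $\min\{(nR)^{-1/2},R^{-2/3}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(ii)]
Replace the inner samples by $g_k(x;\omega)=w+\kappa\cos(u-\omega)$, with $\omega$ uniform on $[0,2\pi)$. The problem remains in $\mathcal P_K$, its noise is bounded, and its sample gradients are $1$-Lipschitz. Identity \eqref{eq:u} no longer holds. Part (i) used it only in Lemma~\ref{lem:track}, so it suffices to prove that lemma again for tracker \eqref{eq:fd}.

Since $\kappa|f'|\le1/4$, local step $i$ moves $u_k$ in direction $-s_k$ by an amount in $[\eta_i/4,3\eta_i/4]$. Put $\theta_{i,k}=|u_k^i-u_k^{i-1}|$, and consider $i\in(t',j]$ with $I\mid i$. At time $i-1$, the two halves of the clients are separated by at least $D_{i-1}/2$. At time $i$ they coincide. Thus $\theta_{i,k}\ge D_{i-1}/4$ for all clients in one half. Also, $\theta_{i,k}$ is at most $3/2$ times the mass of the round just completed, so $\theta_{i,k}\le3<\pi$. Adding local steps and jumps gives $\sum_{t'<i\le j}\theta_{i,k}\le9/2$.

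Let $\alpha_i=\prod_{i<i'\le j}(1-\beta_{i'})$. This sequence is nondecreasing, with $\alpha_j=1$. Unrolling \eqref{eq:fd} gives $e^j=a+M$, where $a=\alpha_{t'}e^{t'}$ and
\[
M=\frac\kappa n\sum_{t'<i\le j}\sum_{k,l}\big[\alpha_i\cos(u_k^i-\omega^i_{k,l})-\alpha_{i-1}\cos(u_k^{i-1}-\omega^i_{k,l})\big].
\]
We have $|M|\le\kappa(1+9/2)<1/3$. Condition on the samples through step $t'$. If $|a|\ge2/3$, then $|e^j|\ge1/3$, which suffices. Otherwise $|e^j|\le1$, and it remains to bound $\E|a+M|$ from below.

Given the samples before step $i$, the brackets at step $i$ are independent. Each is distributed as $\mu_{i,k}\cos\omega$, where
\[
\mu_{i,k}^2=(\alpha_i-\alpha_{i-1})^2+2\alpha_i\alpha_{i-1}(1-\cos\theta_{i,k}).
\]
Since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$, at least $n/2$ of the brackets have
\[
\mu_{i,k}^2\ge\mu_i^2:=(\alpha_i-\alpha_{i-1})^2+\tfrac1{40}\alpha_{i-1}^2D_{i-1}^2\mathbf 1\{I\mid i\}.
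\]
The numbers $\mu_i$ are deterministic. If $\alpha_{t'}\ge1/2$, then $\sum_i\mu_i^2\ge Q/160$. Otherwise Cauchy--Schwarz gives $\sum_i\mu_i^2\ge1/(4\ell)$.

For convex $F$ and independent symmetric $X_l$, the quantity $\E F(x+\sum_lc_lX_l)$ is convex and even in each $c_l$, and hence nondecreasing in $|c_l|$. Apply this fact conditionally for $i=j,j-1,\dots,t'+1$. Each time, replace the brackets of step $i$ by $n/2$ fresh independent copies of $\mu_i\cos\omega$. The relevant $F$ is the absolute value averaged over the terms already replaced, which is convex.

Let $M'$ be the resulting sum. It is symmetric, so $\E|a+M|\ge\E|a+M'|\ge\E|M'|$. Independence gives $\E M'^4\le3(\E M'^2)^2$. H\"older's inequality now yields
\[
\E|M'|\ge\sqrt{\E M'^2/3}\gtrsim\sqrt{\min\{Q,1/\ell\}/n}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:ma} and~\ref{thm:ub}}\label{app:ub}
Fix a problem in $\mathcal P_K$ and constant $\eta,\beta$. For the analysis, run one extra step $t=T$. Sums over $t$ range over $0,\dots,T$. Let $\E_t$ and $\Var_t$ condition on the samples before step $t$. Note that $\bar x^{t+1}=\bar x^t-\eta\bar G^t$, and define
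\[
\mathcal D_t=\frac1K\sum_k\E\|x_k^t-\bar x^t\|^2,\qquad H_t=\frac1K\sum_k\E\|G_k^t-\bar G^t\|^2,
\]
\[
Y_t=\E\|y^t-g(\bar x^t)\|^2,\qquad M_t=\E\|\E_t\bar G^t\|^2 .
\]
These quantities are finite by induction. The estimate $y^t$ and the stochastic Jacobians at step $t$ use the same samples, and the next lemma accounts for this dependence.

\begin{lem}[Client drift and descent]\label{lem:desc}
If $\eta I\le1/7$, then both trackers \eqref{eq:fd} and \eqref{eq:ma} satisfy
\begin{gather}
H_t\le40,\qquad\mathcal D_t\le40\eta^2(I-1)^2,\label{eq:drift}\\
\Var_t(\bar G^t)\lesssim1/n+\Var_t(y^t),\label{eq:var}\\
\sum_t\big(\E\|\nabla\Phi(\bar x^t)\|^2+M_t\big)\lesssim\frac1\eta+\frac{T\eta}n+T\eta^2(I-1)^2+\sum_tY_t.\label{eq:desc}
\end{gather}
\end{lem}
\begin{proof}
Compare $G_k^t$ with the common vector $\nabla h(\bar x^t)+\nabla g(\bar x^t)\nabla f(y^t)$. Since $\|\nabla f\|\le1$, their distance is at most $2+2\|x_k^t-\bar x^t\|$ plus the norms of the gradient and Jacobian sampling errors. Hence $H_t\le24+16\mathcal D_t$. Unrolling from the last averaging gives
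\[
\mathcal D_t\le\eta^2(I-1)\sum_{j=I\lfloor t/I\rfloor}^{t-1}H_j .
\]
Since $40\eta^2I^2\le1$, induction proves \eqref{eq:drift}.

Let $\hat V$ be the average of the $n$ sampled Jacobians at step $t$, and let $V=\E_t\hat V$. Then $\E_t\|\hat V-V\|^2\le1/n$ and $\|V\|_{\rm op}\le1$. Write
\[
\hat V\nabla f(y^t)=(\hat V-V)\nabla f(y^t)+V\nabla f(y^t).
\]
The first term has conditional second moment at most $1/n$. The second has conditional variance at most $\Var_t(y^t)$. The averaged gradient samples of the $h_k$ have conditional variance at most $1/n$. This proves \eqref{eq:var}.

If $y^t$ were replaced by $g(\bar x^t)$, the conditional mean of $\bar G^t$ would be within $\frac2K\sum_k\|x_k^t-\bar x^t\|$ of $\nabla\Phi(\bar x^t)$. By Cauchy--Schwarz and $\E_t\|\hat V\|_{\rm op}^2\le4$, this replacement changes the conditional mean by at most $2(\E_t\|y^t-g(\bar x^t)\|^2)^{1/2}$. Therefore
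\[
\E\|\E_t\bar G^t-\nabla\Phi(\bar x^t)\|^2\lesssim\mathcal D_t+Y_t .
\]
Since $\E\Var_t(y^t)\le Y_t$, inequality \eqref{eq:var} also gives
\begin{equation}\label{eq:G}
\E\|\bar G^t\|^2\le M_t+C(1/n+Y_t)
\end{equation}
for an absolute constant $C$. By smoothness of $\Phi$,
\[
\E[\Phi(\bar x^{t+1})-\Phi(\bar x^t)]\le-\frac\eta2\E\|\nabla\Phi(\bar x^t)\|^2-\frac\eta2M_t+\frac\eta2\E\|\E_t\bar G^t-\nabla\Phi(\bar x^t)\|^2+\frac{3\eta^2}2\E\|\bar G^t\|^2 .
\]
Substitute the two preceding bounds, use $\eta\le1/6$, and sum over $t$ to obtain \eqref{eq:desc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Put $e^t=y^t-\frac1K\sum_kg_k(x_k^t)$. By \eqref{eq:fd}, $e^t-(1-\beta)e^{t-1}$ is an average of $n$ conditionally independent centered terms. Assumptions~\ref{a1} and~\ref{a2} give
\[
\E\|e^t\|^2\le(1-\beta)\E\|e^{t-1}\|^2+\frac2n\Big(\beta^2+\frac1K\sum_k\E\|x_k^t-x_k^{t-1}\|^2\Big).
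\]
The displacement is zero at $t=0$. For $t\ge1$, separating its client average gives
\[
\frac1K\sum_k\E\|x_k^t-x_k^{t-1}\|^2=\eta^2\E\|\bar G^{t-1}\|^2+
\begin{cases}\mathcal D_{t-1},&I\mid t,\\ \eta^2H_{t-1},&\text{otherwise.}\end{cases}
\]
The first case occurs $T/I$ times. By \eqref{eq:drift} and \eqref{eq:G},
\[
\sum_t\E\|e^t\|^2\lesssim\frac1\beta+\frac{T\beta}n+\frac{\eta^2}{\beta n}\Big(TI+\sum_t(M_t+Y_t)\Big).
\]
Now use $\beta=\eta\sqrt I$ and $Y_t\le2\E\|e^t\|^2+2\mathcal D_t$ to get
\[
\sum_tY_t\lesssim\frac1\eta+\frac{T\eta\sqrt I}n+T\eta^2(I-1)^2+\eta\sum_t(M_t+Y_t).
\]
For small $c_0$, the $Y_t$ terms on the right can be absorbed on the left. After substitution in \eqref{eq:desc}, so can the $M_t$ terms. This proves \eqref{eq:ub}.

Taking $\eta I=c_0\min\{(n\sqrt I/R)^{1/2},R^{-1/3}\}$ in \eqref{eq:ub} gives
\begin{equation}\label{eq:tuned}
\Err\lesssim I^{1/4}/\sqrt{nT}+R^{-2/3}.
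\end{equation}
Alternatively, one step per round with $\eta=c_0\min\{1,\sqrt{n/R}\}$ gives $\Err\lesssim1/R+(nR)^{-1/2}$. The smaller of these two bounds is $\mathcal O(\rho(R,I,n))$. For fixed $R$ and $n$, the function $\rho$ is nonincreasing in $I$, so Theorem~\ref{thm:lb} supplies the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
For tracker \eqref{eq:ma} we have $\Var_t(y^t)\le\beta^2/n$. By \eqref{eq:var}, $\Var_t(\bar G^t)\lesssim1/n$ almost surely. Define
\[
\tilde e^t=y^{t-1}-g(\bar x^t),\qquad B^t=\frac1K\sum_kg_k(x_k^t)-g(\bar x^t),\qquad\Delta^t=g(\bar x^{t+1})-g(\bar x^t).
\]
The first two are determined before step $t$, and $\E\|B^t\|^2\le\mathcal D_t$. Expanding $g$ around $\bar x^t-\eta\E_t\bar G^t$ gives
\[
\|\E_t\Delta^t\|\le\eta\|\E_t\bar G^t\|+\tfrac12\eta^2\Var_t(\bar G^t).
\]
Since $g$ is $1$-Lipschitz, we also have $\Var_t(\Delta^t)\le\eta^2\Var_t(\bar G^t)$. The update \eqref{eq:ma} therefore yields
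\[
\E_t\tilde e^{t+1}=(1-\beta)\tilde e^t+\beta\big(B^t-\E_t\Delta^t/\beta\big),\qquad\Var_t(\tilde e^{t+1})\lesssim(\beta^2+\eta^2)/n .
\]
For $\eta\le\beta\le1$, convexity of the squared norm gives
\[
\E\|\tilde e^{t+1}\|^2\le(1-\beta)\E\|\tilde e^t\|^2+C\Big(\beta\mathcal D_t+\frac{\eta^2}\beta M_t+\frac{\beta^2}n\Big).
\]
Moreover, $Y_t\lesssim\E\|\tilde e^t\|^2+\mathcal D_t+\beta^2/n$ and $\|\tilde e^0\|\le1$. Summing and using \eqref{eq:drift}, we get
\[
\sum_tY_t\lesssim\frac1\beta+\frac{T\beta}n+T\eta^2(I-1)^2+\frac{\eta^2}{\beta^2}\sum_tM_t .
\]
Take $\beta=C_1\eta$, with $C_1\ge1$ large enough that the last term is absorbed in \eqref{eq:desc}, and take $c_0\le\min\{1/7,1/C_1\}$. This proves the first bound. Substituting the stated step-size gives the second.
\end{proof}

\end{document}
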